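\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{\bf Predicting causal effects in small areas without treated respondents: sharp minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy makers often need the effect of a treatment in a small area whose sample contains no treated unit. With $m$ areas and a normal model, one can come within $O(1/m)$ of the Mean Squared Error (MSE) of the best predictor. We determine what is possible without normality. We consider the nested error model with bounded sample sizes, an unknown joint law of area intercepts and effects, and an unknown error density of smoothness $s$. All tails are at most of order $\exp(-c|x|^{\alpha})$. Let $k\ge1$ be the largest number of controls sampled together with a treated unit. The target area has more than $k$ controls, as happens under equal sample sizes, and both sample compositions occur in a fixed share of the areas. Over a model class of sufficiently large radius, the minimax excess MSE has exact order $T_m^{-s(k+1)}$. Here $T_m=(\log m)^{1-1/\alpha}$ for $1<\alpha\le\infty$, $T_m=\log\log m$ for $\alpha=1$, and $T_m=1$ for $\alpha<1$. For $\alpha=2$ the lower bound holds with uncorrelated, marginally normal random effects and a known error law that is normal apart from a vanishing share of outliers. For $\alpha<1$ we give an example in which the best predictor is almost exact, yet no predictor can guarantee much more than the overall mean effect does.
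\end{abstract}

\noindent{\it Keywords:} empirical best prediction, nested error model, potential outcomes, minimax lower bound, analytic continuation.

\section{Introduction}

Local policy decisions call for local estimates of impact. When a treatment is rare and a survey is spread over many unplanned domains, some domains have no treated respondent. No direct estimate exists there. Small area estimation (SAE) can still offer a prediction: it learns from the other areas how effects are related to untreated outcomes, and applies this relation to the controls at hand.

Ranjbar, Salvati and Pacini (2023) list this possibility among the main advantages of their two predictors, IPW-EBLUP and IPW-MQ. The first rests on a nested error model with a random treatment coefficient. Under normality, their MSE expansion consists of the MSE of the best predictor and corrections of order $1/m$, where $m$ is the number of areas. They regard normality as inessential for fitting the model, and they design the second, M-quantile predictor for outcomes with outliers. Li, Zhang and Jiang (2026) have since proved that the empirical best predictor is asymptotically optimal in a normal model with correlated random effects. Ito and Sugasawa (2026) develop a doubly robust estimator with survey-only covariates. This leaves open how far such predictors can be improved when normality is dropped and an area has no treated respondent.

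The empirical Bayes literature suggests two answers. With normal errors, a mixing distribution is hard to estimate, but the posterior mean can be learned with excess MSE of nearly $1/m$ (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021). With unknown errors, one can regress a held-out observation on the others (Johns, 1957; Krutchkoff, 1967; Ignatiadis et al., 2023). In our setting the held-out observation must be treated. Regression therefore learns the best predictor from $k$ controls, where $k$ is the largest number of controls seen beside a treated unit. Under equal sample sizes, every area without treated respondents has more than $k$ controls. The question is how much of their information the nested error structure allows us to use.

In this paper we answer that question up to constant factors, for $k\ge1$, bounded sample sizes, and designs in which both kinds of area are common. Over a sufficiently large class of models with error smoothness $s$, the minimax excess MSE has order $T_m^{-s(k+1)}$. The quantity $T_m$ depends on the tails and is never larger than $\log m$. The lower bound holds even if the error law is known, and the upper bound does not require knowing it. For areas of a common composition with a respondent in each group, the excess is instead polynomially small.

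Several tools are borrowed. The identity that recovers the error law from replicates goes back to Kotlarski (1967) and Li and Vuong (1998). Evdokimov and White (2012) use analyticity to handle zeros of characteristic functions in that problem. The closest rates known to us are those of Gassiat, Le Corff and Leh\'ericy (2022), who obtain tail-dependent logarithmic rates for density deconvolution with unknown noise. As the normal case shows, slow density estimation does not imply slow prediction. Hiding information in spectral gaps is familiar from the study of higher order correlations (Jaming and Kolountzakis, 2003), and our example uses the secret sharing scheme of Shamir (1979). To our knowledge, the matching bounds for prediction and the exponent $s(k+1)$ are new.

Section 2 sets out the notation and assumptions. Section 3 gives the lower bound, and Section 4 a predictor that attains it. Section 5 presents the example, and Section 6 concludes. All proofs are in the Supplementary Material that follows the references.

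\section{Notation and assumptions}

A population is divided into $m$ areas. The covariates $\mathbf{x}_{ij}$ and the treatment status $w_{ij}\in\{0,1\}$ are known for every unit $i$ of every area $j$. The outcome $y_{ij}=Y_{ij}^{w_{ij}}$ is observed for $n_j$ respondents. We condition on the covariates, the treatment assignment and the choice of respondents.

\begin{assump}[Nested error model with additive effects]
The potential outcomes satisfy
\[
Y^0_{ij}=\mathbf{x}_{ij}^T\bbeta+u_j+\epsilon_{ij},\qquad Y^1_{ij}=Y^0_{ij}+\tau_j .
\]
The pairs $(u_j,\tau_j)$ are i.i.d.\ with law $G$ and $Eu_j=0$. The errors are i.i.d.\ with density $f$ and independent of these pairs. Any intercept is absorbed in the errors.
\end{assump}

This is the outcome model of Ranjbar et al.\ (2023), with the forms of $f$ and $G$ left open. In particular, $u_j$ and $\tau_j$ may be dependent. Unconfoundedness does not restrict $G$, since a randomised assignment is unconfounded for every $G$. If $u_j$ and $\tau_j$ are independent, as in the IPW-EBLUP model, the best predictor for an area without treated respondents is the overall mean effect. An area-specific prediction, such as IPW-MQ provides, can improve on that only through dependence.

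For $0<\alpha<\infty$, let $\|X\|_{\psi_\alpha}$ be the infimum of the $M$ for which $E\exp(|X/M|^\alpha)\le2$. Let $\|X\|_{\psi_\infty}$ be the essential supremum of $|X|$. Write $\|\cdot\|_1$ for the $L^1$ norm and $\Delta_hf=f(\cdot+h)-f$.

\begin{assump}[Tails and smoothness]
For given $\alpha\in(0,\infty]$, $s>0$ and $M$, the $\psi_\alpha$ norms of $u_j$, $\tau_j$ and $\epsilon_{ij}$ are at most $M$, and $\|\Delta_h^{\lfloor s\rfloor+1}f\|_1\le M|h|^s$ for all $h$.
\end{assump}

The values $\alpha=1,2,\infty$ correspond to exponential tails, sub-Gaussian tails and bounded variables. The uniform density has $s=1$ and the Laplace density has $s=2$. We write $\mathcal{P}(\alpha,s,M)$ for the set of populations $P=(\bbeta,f,G)$ satisfying Assumptions 1 and 2.

\begin{assump}[Sample design]
For fixed integers $1\le k<n\le\bar n$ and a constant $c_*>0$:
\begin{itemize}
\item[(a)] all $n_j\le\bar n$, and no area with a treated respondent has more than $k$ control respondents;
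\item[(b)] at least $c_*m$ areas have $k$ controls and at least one treated respondent, and at least $c_*m$ areas have $n$ controls and no treated respondent;
\item[(c)] $|\mathbf{x}_{ij}|\le1/c_*$, and the cross-product matrix of the sampled covariates, centred within area and treatment group, has all eigenvalues at least $c_*m$.
\end{itemize}
\end{assump}

Suppose that the areas are i.i.d., each with $n\ge2$ respondents who are treated independently with propensities in $(0,1)$. Then (a) and (b) hold with $k=n-1$, with probability tending to one. The baseline model-based simulations of Ranjbar et al.\ (2023) have such a design, with $n=5$ or $n=15$. Condition (c) serves only to estimate $\bbeta$.

Area 1 is the target. Let $\bz$ be the vector of its residuals $z_i=y_{i1}-\mathbf{x}_{i1}^T\bbeta$. Its best predictor is $\delta_P(\bz)=E_P[\tau_1\mid\bz]$. For any function $\hat\tau$ of all the data, the excess MSE is
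\[
\mathcal{E}_P(\hat\tau)=E_P(\hat\tau-\tau_1)^2-E_P(\delta_P-\tau_1)^2=E_P(\hat\tau-\delta_P)^2 .
\]
We study $R_m=\inf_{\hat\tau}\sup_{P\in\mathcal{P}(\alpha,s,M)}\mathcal{E}_P(\hat\tau)$ in terms of
\[
T_m=\begin{cases}1,&0<\alpha<1,\\ \log\log m,&\alpha=1,\\ (\log m)^{1-1/\alpha},&1<\alpha\le\infty.\end{cases}
\]
Positive constants $c$ and $C$ may depend on $(\alpha,s,M,\bar n,c_*)$ and on the number of covariates, but not on $m$. The Fourier transform is $\F g(t)=\int e^{\ii tx}g(x)\,dx$, and its support is called the spectrum of $g$.

\section{A lower bound for areas without treated respondents}

\begin{theo}\label{th:lower}
Let Assumptions 1 and 3(a) hold, and let area 1 have $n$ controls and no treated respondent. For every $\alpha\in(0,\infty]$ and $s>0$ there are $M_0$ and $c>0$ such that, for $M\ge M_0$ and all large $m$,
\[
R_m\ge c\,T_m^{-s(k+1)} .
\]
The bound holds already over two populations, which may depend on $m$. They share $\bbeta$, $f$ and the marginal laws of $u_j$ and $\tau_j$, and in both $u_j$ and $\tau_j$ are uncorrelated. For $\alpha=2$ these marginal laws are normal, and $f$ is a normal density contaminated by a share $O\{(\log m)^{-s/2}\}$ of symmetric outliers.
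\end{theo}

The proof is in Section S1. It gives the outliers a density that oscillates at a frequency $S$ of order $T_m$. Smoothness allows them a share $S^{-s}$. The effect depends on $u_j$ through an oscillation of frequency $(k+1)S$, whose sign cannot be read from $k$ controls. That sign matters whenever $k+1$ controls of the target area are outliers, which has probability of order $S^{-s(k+1)}$.

The theorem applies to IPW-EBLUP, to IPW-MQ and to any bias-corrected version of them. Since we condition on the design, neither larger area populations nor known propensity scores affect it.

\section{MSE of a nonparametric empirical best predictor}

\subsection{The predictor}

Put $\varphi=\F f$ and $K(a,y)=E\exp\{\ii au_j+\ii y(u_j+\tau_j)\}$. Let $z_1,z_2,\dots$ be residuals of controls and $z_0$ the residual of a treated unit in one area. The design allows us to estimate
\begin{align*}
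\Phi(t_1,\dots,t_n)&=Ee^{\ii\sum t_iz_i}=K\Big(\sum t_i,0\Big)\prod_{i=1}^n\varphi(t_i),\\
\Psi(t_1,\dots,t_k,y)&=Ee^{\ii\sum t_iz_i+\ii yz_0}=K\Big(\sum t_i,y\Big)\varphi(y)\prod_{i=1}^k\varphi(t_i),\\
A(t)&=E\big[\ii z_1e^{\ii t(z_1-z_2)}\big]=\varphi'(t)\varphi(-t).
\end{align*}
We also write $B(t)=\Phi(t,-t,0,\dots,0)=\varphi(t)\varphi(-t)$.

Using areas $2,\dots,m$, compute the least squares estimator $\hat\bbeta$ with an intercept for each area and treatment group. From the residuals $y_{ij}-\mathbf{x}_{ij}^T\hat\bbeta$ in the areas of Assumption 3(b), form the sample versions $\hat\Phi,\hat\Psi,\hat A$. Choose $(\tilde f,\tilde G)$ in the class that comes within $1/m$ of the infimum of
\begin{equation}\label{eq:crit}
D(f,G)=\max_{F\in\{\Phi,\Psi,A\}}\ \sup_{\bt}\frac{|\hat F(\bt)-F(\bt)|}{(1+|\bt|)^{\bar n+1}} .
\end{equation}
The choice is measurable if made from a countable subset that is dense for this weighted distance between transforms. The predictor $\hat\tau^{NP}$ is the best predictor under $(\hat\bbeta,\tilde f,\tilde G)$, truncated to $[-L,L]$ with $L=(\log m)^{1+1/\alpha}$. It is set to zero where the fitted density vanishes.

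\subsection{Rates for the excess MSE}

\begin{theo}\label{th:upper}
Let Assumptions 1--3 hold, and let area 1 have $n$ controls and no treated respondent. If $\alpha\ge1$, then for all large $m$
\[
\sup_{P\in\mathcal{P}(\alpha,s,M)}\mathcal{E}_P(\hat\tau^{NP})\le C\,T_m^{-s(k+1)} .
\]
If $\alpha<1$, the predictor $0$ satisfies the same bound. Hence, for every $\alpha\in(0,\infty]$, $s>0$ and $M\ge M_0$,
\[
R_m\asymp T_m^{-s(k+1)} .
\]
\end{theo}

The proof is in Section S2. It needs no lower bound on any characteristic function. Its main step shows that the joint characteristic function of the effect and the $n$ controls can be recovered whenever the effect enters at a low frequency and at most $k$ controls enter at frequencies above $cT_m$. Each of $k+1$ high frequencies then contributes a factor $T_m^{-s}$.

For example, with five respondents in every area the minimax excess MSE has order $(\log m)^{-5s}$ for bounded variables. It has order $(\log m)^{-5s/2}$ for sub-Gaussian tails and $(\log\log m)^{-5s}$ for exponential tails. The next result, proved in Section S3, shows that these slow rates are due to the composition of the target area.

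\begin{prop}\label{pr:poly}
Let Assumptions 1--3 hold, with any $\alpha\in(0,\infty]$ and $s>0$. Then $R_m\le Cm^{-c}$ in each of the following cases:
\begin{itemize}
\item[(i)] area 1 has no treated respondent and between $1$ and $k$ controls;
\item[(ii)] area 1 has a respondent in each group, and at least $c_*m$ areas have the same numbers of treated and control respondents as area 1.
\end{itemize}
\end{prop}

\section{An example in which almost no strength can be borrowed}

For $\alpha<1$, Theorem \ref{th:lower} says that the excess MSE need not vanish. It can in fact be almost the whole variance of the effects.

\begin{prop}\label{pr:total}
Let Assumptions 1 and 3(a) hold, and let area 1 have $n$ controls and no treated respondent. For every $\alpha<1$, $s>0$ and $\eta>0$ there are $M$ and two populations in $\mathcal{P}(\alpha,s,M)$, not depending on $m$, such that:
\begin{itemize}
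\item[(i)] they share $\bbeta$ and $f$, and in both $E\tau_j=0$ and $\operatorname{var}(\tau_j)=1$;
\item[(ii)] in both, the best predictor of $\tau_1$ has MSE at most $\eta$;
\item[(iii)] for every $m$, every predictor has MSE at least $1-\eta$ in one of them.
\end{itemize}
\end{prop}

The construction is in Section S4. The constant $1$ cannot be increased, because reporting the overall mean effect has MSE equal to $1$.

\section{Conclusion}

We have found the exact order of the minimax excess MSE for an area that has no treated respondent and more controls than any area with one. Under Assumptions 1--3, over a sufficiently large class, the normal theory order $1/m$ is replaced by a power of $1/\log m$, by a power of $1/\log\log m$, or by a constant, according to the tails.

The result has a consequence for survey design. When treatment status is recorded for the whole population and each area contains both groups, the sample can be chosen to include a respondent of each kind in every area. Case (ii) of Proposition \ref{pr:poly} shows that areas of a common composition of this kind enjoy a polynomial rate.

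Our bounds are worst-case statements, and they leave room for much faster rates under a parametric model. The predictor $\hat\tau^{NP}$ uses $(\alpha,s,M)$, and we have not given an efficient algorithm for it. We have not determined the best exponents in Proposition \ref{pr:poly}. Adaptive and computable versions, and error laws that vary between areas, remain for future research.

\section*{References}
\begin{description}\small
\item Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28, 925--932.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.
\item Gelfand, I. M. and Shilov, G. E. (1968). \emph{Generalized Functions}, Vol.~2. Academic Press.
\item Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. \emph{Journal of the American Statistical Association} 118. arXiv:1911.05970.
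\item Ito, T. and Sugasawa, S. (2026). Causal small area estimation with survey-only covariates. arXiv:2605.03285.
\item Jaming, P. and Kolountzakis, M. N. (2003). Reconstruction of functions from their triple correlations. \emph{New York Journal of Mathematics} 9, 149--164.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics} 37, 1647--1684.
\item Johns, M. V. (1957). Non-parametric empirical Bayes procedures. \emph{Annals of Mathematical Statistics} 28, 649--669.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.
\item Krutchkoff, R. G. (1967). A supplementary sample non-parametric empirical Bayes approach to some statistical decision problems. \emph{Biometrika} 54, 451--458.
\item Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \emph{Journal of Multivariate Analysis} 65, 139--165.
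\item Li, Y., Zhang, J. and Jiang, J. (2026). Small area causal inference. arXiv:2611.22339.
\item Nikol'skii, S. M. (1975). \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Ranjbar, S., Salvati, N. and Pacini, B. (2023). Estimating heterogeneous causal effects in observational studies using small area predictors. \emph{Computational Statistics \& Data Analysis} 184. arXiv:2001.03719.
\item Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22, 612--613.
\end{description}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{S1\quad Proof of Theorem \ref{th:lower}}

We first need a density with the prescribed tails whose spectrum is almost confined to an interval of length $O(T_m)$.

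\begin{lem}\label{le:env}
For each $\alpha\in(0,\infty]$ there is $C_0$ such that, for every large $m$, there are an even probability density $g$ and an integrable function $g^\circ$ with the following properties. A variable with density $g$ has $\psi_\alpha$ norm at most $C_0$. Each $\|g^{(j)}\|_1$ is bounded uniformly in $m$. The spectrum of $g^\circ$ lies in $[-C_0T_m,C_0T_m]$, and $\|g-g^\circ\|_1\le m^{-2}$.

For $\alpha=2$, $g$ can be normal. For $\alpha<1$, $g=g^\circ$ can be a fixed Schwartz function with $g(x)\le Ce^{-c|x|^\alpha}$.
\end{lem}

\begin{proof}
We choose $h$ of unit $L^2$ norm, with each derivative bounded in $L^2$, and with $|h(x)|\le Ce^{-c|x|^\alpha}$ (uniformly bounded support if $\alpha=\infty$). Let $h^\circ$ result from restricting $\F h$ to $[-CT_m,CT_m]$. It suffices that $\|h-h^\circ\|_2\le m^{-2}/2$, for we can then take $g$ and $g^\circ$ to be the even parts of $|h|^2$ and $|h^\circ|^2$. After normalisation, the following choices work.

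For $\alpha<1$, there is a nonzero Schwartz function with $|h(x)|\le Ce^{-c|x|^\alpha}$ and compact spectrum. For $1<\alpha<\infty$, there is one with the same bound and $|\F h(t)|\le C\exp(-c|t|^{\alpha/(\alpha-1)})$. These are the nontriviality theorems for spaces of type $S$ (Gelfand and Shilov, 1968, Chapter IV). For $\alpha=2$, take a Gaussian.

For $\alpha=1$, take $\F h(t)=\exp(-\cosh t)$. Shifting the inversion integral to $\operatorname{Im}t=\pm1$ gives $|h(x)|\le Ce^{-|x|}$.

For $\alpha=\infty$, convolve a fixed smooth density on $[-1,1]$ with $N=\lceil3\log m\rceil$ uniform densities on $[-1/N,1/N]$. The result is a density on $[-2,2]$, so its $L^2$ norm is bounded below. The uniform densities multiply the transform by a factor of modulus at most $(N/|t|)^N\le m^{-3}$ for $|t|\ge eN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{The two populations.} Put $\ell=k+1$ and $\Omega=C_0T_m$. The density $g$ is bounded, so its variance is bounded below, and its fourth moment is bounded above. Hence there is a constant $\omega\in(0,1]$ with
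\[
c_1:=\tfrac12\int x\sin(\omega x)g(x)\,dx\ge c .
\]
Let $S=C_1T_m$ and $b=S^{-s}$. The constant $C_1$ is so large that $S>(k+2)\Omega+1$ and that $b$ is below a small constant depending only on $k$. Let $\xi=4C_0\{(\ell+1)\log(1/b)\}^{1/\alpha}$, with $1/\infty=0$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\int_{|x|>\xi/4}g(x)\,dx\le2b^{\ell+1}.
\end{equation}
Take $\bbeta=0$ and
\[
f(x)=(1-b')g(x)+\frac b2\{g(x-\xi)+g(x+\xi)\}(1+\cos Sx),
\]
where $b'\le2b$ is the integral of the second term. Under $P_\pm$, let $(u,\tau)$ have density
\[
g(u)g(\tau)\Big[1\pm\tfrac12\sin(\omega\tau)\{\cos(\ell Su)-\F g(\ell S)\}\Big].
\]
This is nonnegative, has both marginals equal to $g$, and is even in $u$. Hence $Eu=E\tau=Eu\tau=0$.

We check Assumption 2. With $J=\lfloor s\rfloor+1$,
\[
\|\Delta_h^Jf\|_1\le C\min(1,|h|^J)+Cb\min(1,|Sh|^J)\le C|h|^s .
\]
For $\alpha<\infty$ use $|x\pm\xi|^\alpha\le|2x|^\alpha+(2\xi)^\alpha$. When $M$ is a large constant, $\exp\{(2\xi/M)^\alpha\}\le1/b$, and so $\int\exp(|x/M|^\alpha)f\le6$. Enlarging $M$ reduces $6$ to $2$ by Jensen's inequality. For $\alpha=\infty$, $f$ is supported in $[-5C_0,5C_0]$.

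\emph{The data do not reveal the sign.} An area without treated respondents has the same law under $P_+$ and $P_-$. In any other area, the two densities of the outcomes differ by
\[
\iint g(u)\{\cos(\ell Su)-\F g(\ell S)\}\,g(\tau)\sin(\omega\tau)\prod_if(z_i-u-w_i\tau)\,du\,d\tau .
\]
The $L^1$ norm of such an expression is at most the product of the $L^1$ norms of its factors. Also $|\F g(t)|\le m^{-2}$ for $|t|>\Omega$. Thus, at a cost $O(m^{-2})$ in $L^1$, we may drop $\F g(\ell S)$ and replace every copy of $g$, including those in $f$, by $g^\circ$. The Fourier transform of the result vanishes unless
\[
\Big|\sum_it_i\Big|\ge\ell S-\Omega,\qquad \Big|\sum_{i:w_i=1}t_i\Big|\le\Omega+1,\qquad\max_i|t_i|\le S+\Omega .
\]
There are at most $k$ controls. These conditions would therefore give $\ell S-\Omega\le\Omega+1+k(S+\Omega)$, contrary to the choice of $S$. So the result is zero. Summing over areas, the laws of the data from areas $2,\dots,m$ are within $O(1/m)$ in total variation.

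\emph{The sign matters in area 1.} The best predictors under $P_\pm$ have the form $\pm\delta(\bz)$. Consider the test function
\[
\chi(\bz)=\prod_{i=1}^{\ell}e^{\ii Sz_i}\,1\{|z_i|>\xi/2\}.
\]
By \eqref{eq:tail}, $E|\chi|^2\le \Pr(|u|>\xi/4)+\Pr(|\epsilon|>\xi/4)^\ell\le Cb^\ell$. Under $P_+$,
\[
E[\tau\chi]=c_1\int g(u)\{\cos(\ell Su)-\F g(\ell S)\}e^{\ii\ell Su}\rho(u)^\ell\,du,
\qquad
\rho(u)=\int_{|x+u|>\xi/2}e^{\ii Sx}f(x)\,dx .
\]
Let $|u|\le\xi/4$. By \eqref{eq:tail}, the first component of $f$ contributes $O(b^{\ell+1})$ to $\rho(u)$. In the second component the restriction on $x$ can be removed at the same cost. Since $e^{\ii Sx}(1+\cos Sx)=\frac12+e^{\ii Sx}+\frac12e^{2\ii Sx}$, we get $\rho(u)=\frac b2\{1+O(b+m^{-2})\}$. The range $|u|>\xi/4$ contributes $O(b^{\ell+1})$ to the integral over $u$. Hence
\[
E[\tau\chi]=c_1(b/2)^\ell\{\tfrac12+O(b+m^{-2})\},
\]
with an implied constant depending only on $k$. By the Cauchy--Schwarz inequality,
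\[
E\delta^2\ge|E[\tau\chi]|^2/E|\chi|^2\ge cb^\ell .
\]

Finally, we use Le Cam's two-point argument. For any predictor, $(\hat\tau-\delta)^2+(\hat\tau+\delta)^2\ge2\delta^2$. Integrate this against the common law of $\bz$ and the minimum of the two laws of the other areas. This gives
\[
\mathcal{E}_{P_+}(\hat\tau)+\mathcal{E}_{P_-}(\hat\tau)\ge2\{1-O(1/m)\}E\delta^2\ge cT_m^{-s(k+1)}.\qedhere
\]
\end{proof}

\section*{S2\quad Proof of Theorem \ref{th:upper}}

For $\alpha<1$ the claim follows from $\mathcal{E}_P(0)\le E\tau_1^2\le C$. Below, a tilde marks quantities of the fitted model, and $m$ is large. Only Lemma \ref{le:ext} and the final step require $\alpha\ge1$.

\subsection*{Accuracy of the fit}

Assumption 3(c) gives $E|\hat\bbeta-\bbeta|^2\le C/m$. Suppose first that the sample transforms are computed with the true $\bbeta$. Then $\hat F-F$ and its mixed partial derivatives, of order at most one in each variable, have mean zero and variance $O(1/m)$ at every point. The supremum of a function on a unit cube is at most the sum of the $L^1$ norms on that cube of the function and these derivatives. The weights in \eqref{eq:crit} are summable over the cubes, so the weighted supremum has mean $O(m^{-1/2})$.

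Using $\hat\bbeta$ changes $\hat F(\bt)$ by at most $C(1+|\bt|)|\hat\bbeta-\bbeta|(1+\bar z)$, where $\bar z$ is an average of absolute true residuals. Thus $ED(f,G)\le Cm^{-1/2}$ at the true $(f,G)$.

Let $\mathbf{d}$ have entries $\mathbf{x}_{i1}^T(\hat\bbeta-\bbeta)$. Outside an event of probability $O(m^{-1/4})$, both $D(f,G)$ and $|\mathbf{d}|$ are at most $m^{-1/4}$. The exceptional event depends only on areas $2,\dots,m$ and contributes $O(L^2m^{-1/4})$ to the excess MSE. From now on we fix the data of these areas outside that event.

Taking $h=\pi/|t|$ in Assumption 2 gives $|\varphi(t)|\le C(1+|t|)^{-s}$. The true and fitted transforms therefore differ by at most $C\min\{m^{-1/4}(1+|\bt|)^{\bar n+1},(1+|\bt|)^{-s}\}$. Hence, for some $c_0>0$ and at all real arguments,
\begin{equation}\label{eq:close}
|\Phi-\tilde\Phi|,\ |\Psi-\tilde\Psi|,\ |A-\tilde A|,\ |B-\tilde B|\le r:=m^{-c_0}.
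\end{equation}

\subsection*{From $k$ controls to $n$ controls}

The next lemma is a version of the classical minimum modulus estimate.

\begin{lem}\label{le:min}
Let $h$ be analytic in the unit disc, with $|h|\le1$ and $h(0)\ne0$, and let $0<\kappa\le1/4$. There is $\varrho\in[\kappa,2\kappa]$ such that $|h(x)|\ge|h(0)|^{C/\kappa}$ on the circle $|x|=1-\varrho$, where $C$ is absolute.
\end{lem}

\begin{proof}
Write $h=h_0h_1$, where $h_0$ is the Blaschke product of the zeros $a_j$, and $h_1$ has no zeros and $|h_1|\le1$. Put $H=-\log|h(0)|$. Harnack's inequality gives $-\log|h_1(x)|\le2H/\kappa$ for $|x|\le1-\kappa$.

With $d_j=1-|a_j|$ we have $\sum d_j\le-\log|h_0(0)|\le H$. On $|x|=1-\varrho$, the $j$th Blaschke factor has modulus at least $|\varrho-d_j|/(\varrho+d_j)$. Moreover,
\[
\int_\kappa^{2\kappa}\log\frac{\varrho+d_j}{|\varrho-d_j|}\,d\varrho=d_j\int_{\kappa/d_j}^{2\kappa/d_j}\log\frac{v+1}{|v-1|}\,dv\le Cd_j,
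\]
because the last integrand is locally integrable and is $O(1/v)$ at infinity. Sum over $j$, and choose $\varrho$ at which the sum does not exceed its average.
\end{proof}

\begin{lem}\label{le:ext}
Let $\alpha\ge1$ and let \eqref{eq:close} hold. There are constants $y_0\in(0,1/2]$ and $c_2>0$ with the following property. The true and fitted characteristic functions of $(\tau,z_1,\dots,z_n)$, for $n$ controls, differ by at most $Ce^{-c\sqrt{\log m}}$ at every real $(y,\bt)$ such that $|y|\le y_0$ and at most $k$ of the $|t_i|$ exceed $c_2T_m$.
\end{lem}

\begin{proof}
\emph{Step 1: parameters.} Let $\kappa=1/4$ if $\alpha>1$, and $\kappa=(\log m)^{-1/2}$ if $\alpha=1$. Put $\mu=m^{-\eta\kappa}$ for a small constant $\eta>0$. Call a quantity \emph{negligible} if its modulus is at most
\[
r^{1/2}\mu^{-C/\kappa}=m^{-c_0/2+C\eta},
\]
with $C$ independent of $\eta$. Only finitely many such constants occur below. We fix $\eta$ so small that all these bounds are at most $\mu$ and that $r\le\mu^2/2$.

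For $\alpha=1$ put $Y=1/(8M)$. For $\alpha>1$ put $Y=\eta'T_m$, with $\eta'$ small in terms of $\eta$. In the strip $|\operatorname{Im}\zeta|\le2Y$, the functions $\varphi$, $\varphi'$ and $K(\cdot,y)$, for real $y$, are analytic and bounded by $1/\mu$ in both models. Indeed, they are bounded by a constant if $\alpha=1$, and by $Ce^{2MY}$ if $\alpha=\infty$. In the remaining cases Young's inequality gives the bound $C\exp(CY^{\alpha/(\alpha-1)})$.

The map
\[
\zeta(x)=\frac{2Y}{\pi}\log\frac{1+x}{1-x}
\]
sends the unit disc onto $|\operatorname{Im}\zeta|<Y$. It sends a circle of Lemma \ref{le:min} to a closed curve $\Gamma$ of length at most $8Y/\kappa\le1/\mu$. The closed region bounded by $\Gamma$ contains $[-T^*,T^*]$, where
\[
T^*=(2Y/\pi)\log(1/\kappa-1)\asymp T_m .
\]

\emph{Step 2: the error law.} Let $t$ be real with $|\varphi(t)|\ge\mu$. Since $B=|\varphi|^2$ on the real line, $|\tilde\varphi(t)|\ge\mu/2$. Apply Lemma \ref{le:min} to $h(x)=\mu^4(B\tilde B)(t+\zeta(x))$, for which $|h(0)|\ge\mu^9$. We obtain a curve $\Gamma$ on which $|\varphi(\pm(t+\zeta))|$ and $|\tilde\varphi(\pm(t+\zeta))|$ are at least $\mu^{C/\kappa}$.

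The function
\[
\tilde AB-A\tilde B=\varphi(-\,\cdot)\,\tilde\varphi(-\,\cdot)\,(\tilde\varphi'\varphi-\varphi'\tilde\varphi)
\]
is $O(r)$ on the real line. By the three lines theorem it is negligible for $|\operatorname{Im}\zeta|\le Y$. Hence the derivative of $(\tilde\varphi/\varphi)(t+\zeta)$ is negligible on $\Gamma$. Integrating along $\Gamma$ gives a number $\lambda$ such that $\tilde\varphi(t+\zeta)-\lambda\varphi(t+\zeta)$ is negligible on $\Gamma$. By the maximum principle it is negligible inside as well. Its value at $\zeta=0$ shows that $\lambda-\tilde\varphi(t)/\varphi(t)$ is negligible. Therefore
\begin{equation}\label{eq:ratio}
\frac{\tilde\varphi(t+\zeta)}{\tilde\varphi(t)}-\frac{\varphi(t+\zeta)}{\varphi(t)}\quad\text{is negligible on and inside }\Gamma .
\end{equation}
The case $t=0$ shows that $\tilde\varphi-\varphi$ is negligible on $[-T^*,T^*]$.

\emph{Step 3: the random effects.} Choose $y_0$ so that $|\varphi(y)|\ge1/2$ for $|y|\le y_0$ throughout the class. Fix such a $y$ and real $t_1,\dots,t_k$. Put $a=\sum_{i\le k}t_i$, $\Pi=\prod_{i\le k}\varphi(t_i)$ and
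\[
U(\zeta)=K(a+\zeta,y)\Pi-\tilde K(a+\zeta,y)\tilde\Pi .
\]
We claim that $|U|\le3\mu$ on $[-T^*,T^*]$. If $|\varphi(t_1)|<\mu$, then $|\tilde\varphi(t_1)|<2\mu$ and the claim is immediate.

Otherwise take the curve $\Gamma$ of Step 2 for $t=t_1$. We have
\[
\Psi(t_1+\zeta,t_2,\dots,t_k,y)=K(a+\zeta,y)\,\Pi\cdot\varphi(y)\frac{\varphi(t_1+\zeta)}{\varphi(t_1)},
\]
and likewise in the fitted model. The two left sides differ negligibly on $\Gamma$, by \eqref{eq:close} and the three lines theorem. The factors after the dot differ negligibly by Step 2, and the true one has modulus at least $\mu^{C/\kappa}$ on $\Gamma$. Dividing by it shows that $U$ is negligible on $\Gamma$, and hence inside. This proves the claim.

\emph{Step 4.} The characteristic function in the lemma equals
\[
K\Big(\sum_{i\le n}t_i-y,\ y\Big)\prod_{i\le n}\varphi(t_i).
\]
Choose $c_2$ with $c_2T_m\le T^*/n$. By symmetry we may assume $|t_i|\le c_2T_m$ for $i>k$. Apply Step 3 at $\zeta=\sum_{i>k}t_i-y\in[-T^*,T^*]$, and Step 2 to the last $n-k$ factors. The difference is at most $C\mu\le Ce^{-\eta\sqrt{\log m}}$.
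\end{proof}

\subsection*{From transforms to the MSE}

Fix a Schwartz function $V$ with $\F V=1$ on $[-\frac12,\frac12]$ and $\F V=0$ outside $[-1,1]$. Put $V_T(x)=TV(Tx)$. By Jackson's theorem (Nikol'skii, 1975, Chapter 5), under Assumption 2 the density $f$ is within $CT^{-s}$ in $L^1$ of a function with spectrum in $[-T/2,T/2]$. Convolution with $V_T$ fixes that function, so
\begin{equation}\label{eq:jack}
\|f-f*V_T\|_1\le CT^{-s},\qquad T\ge1 .
\end{equation}

\begin{lem}\label{le:conv}
Let $g$ be integrable on $\mathbb{R}^d$, with $\int|\mathbf{x}||g|\le C$ and $\|g-g*V_R^{\otimes d}\|_1\le CR^{-s}$ for all $R\ge1$. If $|\F g|\le\mu\le1$ everywhere, then $\|g\|_1\le C\mu^c$.
\end{lem}

\begin{proof}
Fourier inversion gives $|g*V_R^{\otimes d}|\le C\mu R^d$. Splitting the integral at the boundary of $[-R,R]^d$ gives $\|g\|_1\le C(\mu R^{2d}+R^{-s}+R^{-1})$. Take $R=\mu^{-1/(2d+1)}$.
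\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{th:upper}]
Let $\vartheta$ be an independent variable with an even Schwartz density whose spectrum lies in $[-y_0,y_0]$. Let $Q(v,\bz)$ be the true density of $(\tau+\vartheta,\bz)$, and let $\tilde Q$ be the fitted density of $(\tau+\vartheta,\bz+\mathbf{d})$. The shift changes the fitted transform by at most $C\min\{|\bt||\mathbf{d}|,(1+|\bt|)^{-s}\}\le m^{-c}$.

Put $p=\int Q\,dv$ and $\nu=\int vQ\,dv$, and define $\tilde p,\tilde\nu$ likewise. The best predictor is $\delta=\nu/p$, and $\hat\tau^{NP}=\tilde\delta^L(\bz)$. Here $\tilde\delta=\tilde\nu/\tilde p$, and the superscript denotes truncation to $[-L,L]$. By \eqref{eq:close}, \eqref{eq:jack} and Lemma \ref{le:conv}, $\|p-\tilde p\|_1\le Cm^{-c}$.

Let $T=c_2T_m$, and let $\mathcal{V}_i$ denote convolution with $V_T$ in the variable $z_i$. The identity operator is the sum, over $I\subset\{1,\dots,n\}$, of
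\[
\mathcal{W}_I=\prod_{i\in I}(1-\mathcal{V}_i)\prod_{i\notin I}\mathcal{V}_i .
\]
Given $(u,\tau,\vartheta)$, the density of $\bz$ is a product of translates of $f$. The operator $\mathcal{W}_I$ replaces $f$ by $f-f*V_T$ in the positions $I$, and by $f*V_T$ elsewhere. For $|I|\ge k+1$, \eqref{eq:jack} therefore gives
\[
\iint v^2|\mathcal{W}_IQ|\le CT^{-s(k+1)},
\]
and the same holds for $\tilde Q$.

For $|I|\le k$, the transform of $\mathcal{W}_I(Q-\tilde Q)$ vanishes outside the set covered by Lemma \ref{le:ext}. This function has bounded absolute moments of each order, and it satisfies the smoothness condition of Lemma \ref{le:conv} by \eqref{eq:jack}. Its $L^1$ norm is thus at most $Ce^{-c\sqrt{\log m}}$. By the Cauchy--Schwarz inequality the same holds with the weight $v^2$ and a smaller $c$. This is smaller than any power of $1/T_m$. Hence
\begin{equation}\label{eq:Q}
\iint v^2|Q-\tilde Q|\le CT_m^{-s(k+1)} .
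\end{equation}

The product $\delta^Lp$ is $\nu$ truncated to $[-Lp,Lp]$, and similarly in the fitted model. It follows that
\begin{equation}\label{eq:clip}
|\delta^L-\tilde\delta^L|\,p\le|\nu-\tilde\nu|+2L|p-\tilde p| .
\end{equation}
Also $|\nu-\tilde\nu|^2\le(p+\tilde p)\int v^2|Q-\tilde Q|\,dv$. Where $\tilde p\le2p$, these two inequalities give
\[
(\delta^L-\tilde\delta^L)^2p\le6\int v^2|Q-\tilde Q|\,dv+8L^2|p-\tilde p| .
\]
Where $\tilde p>2p$, the left side is at most $4L^2|p-\tilde p|$, so the same bound holds. Integrating and using \eqref{eq:Q} gives $E(\delta^L-\tilde\delta^L)^2\le CT_m^{-s(k+1)}$. Finally, Jensen's inequality gives $E(\delta-\delta^L)^2\le E(|\tau|-L)_+^2=O(1/m)$.
\end{proof}

\section*{S3\quad Proof of Proposition \ref{pr:poly}}

\begin{proof}
Let $\Phi_1$ be the characteristic function of $\bz$ in area 1, and put $N(\bt)=E[\tau e^{\ii\bt^T\bz}]$. In case (i), $\Phi_1$ is a restriction of $\Phi$. In case (ii), add $\Phi_1$ to the transforms in \eqref{eq:crit}. In both cases \eqref{eq:close} holds for $\Phi_1$ too. Second derivatives are bounded, so the true and fitted first derivatives of $\Phi$, $\Psi$ and $\Phi_1$ differ by $O(r^{1/2})$. We show that $|N-\tilde N|\le Cr^{1/16}$.

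In case (i), $N(\bt)=E[(z_0-z_n)e^{\ii\bt^T\bz}]$, where $z_0$ and $z_n$ are the residuals of a further treated unit and a further control. Up to a factor $\ii$, this is a difference of first derivatives of $\Psi$ and $\Phi$. The claim follows.

In case (ii), $\tau=(z_i-\epsilon_i)-(z_l-\epsilon_l)$ for a treated respondent $i$ and a control $l$. The terms in $z_i$ and $z_l$ give first derivatives of $\Phi_1$. It remains to compare, for any respondent $i$, the Lipschitz functions $H(\bt)=E[\epsilon_ie^{\ii\bt^T\bz}]$ and $\tilde H$. Where $B(t_i)\ge r^{1/4}$, we have
\[
H(\bt)=-\ii A(t_i)\Phi_1(\bt)/B(t_i),
\]
so $|H-\tilde H|\le Cr^{1/2}$. If such a point lies within $h=r^{1/16}$ of $t_i$, then $|H-\tilde H|(\bt)\le Ch$. Otherwise $|\varphi|$ and $|\tilde\varphi|$ are at most $2r^{1/8}$ on $[t_i-h,t_i+h]$. Taylor's formula then gives
\[
|H(\bt)|\le|\varphi'(t_i)|\le C(r^{1/8}/h+h)\le Ch,
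\]
and likewise for $\tilde H$. This proves the claim.

Account for the shift $\mathbf{d}$ as in Section S2. Lemma \ref{le:conv} gives $\|\nu-\tilde\nu\|_1+\|p-\tilde p\|_1\le Cm^{-c}$. Multiplying \eqref{eq:clip} by $2L$ and integrating gives $E(\delta^L-\tilde\delta^L)^2\le CL^2m^{-c}$. The truncation error and the exceptional event were shown in Section S2 to be polynomially small.
\end{proof}

\section*{S4\quad Proof of Proposition \ref{pr:total}}

\begin{proof}
\emph{A finite model.} Let $\mathbb{F}$ be a finite field of characteristic two with $|\mathbb{F}|>k$. Label its elements $0,\dots,|\mathbb{F}|-1$. Let $R$ be a uniformly chosen polynomial of degree at most $k$ over $\mathbb{F}$. Let $\sigma=\pm1$ be a function of its coefficient of degree $k$ that takes each value on half of $\mathbb{F}$. By interpolation, the values of $R$ at any $k$ points are jointly independent of $\sigma$, while its values at $k+1$ distinct points determine $\sigma$.

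Choose distinct primes $p_*$ and $p_x$, $x\in\mathbb{F}$, all larger than $|\mathbb{F}|$. Let $q$ be their product, so that $\mathbb{Z}_q\cong\mathbb{Z}_{p_*}\times\prod_x\mathbb{Z}_{p_x}$. Define two independent random elements of this group:
\[
\bar u=\big(0,(R(x))_{x\in\mathbb{F}}\big),\qquad\bar\epsilon=\big(X,(Z_x)_{x\in\mathbb{F}}\big).
\]
Here $X$ is uniform on $\mathbb{F}$, $Z_X=0$, and the other $Z_x$ are independent and uniform on $\mathbb{Z}_{p_x}$. The sum $\bar u+\bar\epsilon$ consists of $X$, $R(X)$ and independent noise. Thus $k$ such sums, with independent copies of $\bar\epsilon$, are jointly independent of $\sigma$. On the other hand, $k+1$ of them determine $\sigma$ unless two labels $X$ coincide. That has probability at most $\pi_0=(k+1)^2/|\mathbb{F}|$.

\emph{Transfer to the real line.} Rescale the density $g$ of Lemma \ref{le:env} so that its spectrum lies in $|t|<2\pi/\{q(k+1)\}$. For a Schwartz function $F$ with spectrum in $|t|<2\pi/q$, Poisson summation gives
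\begin{equation}\label{eq:poisson}
\sum_{x\equiv a\ (\mathrm{mod}\ q)}F(x)=\frac1q\int F\qquad\text{for every integer }a .
\end{equation}
Give $u$ the mass function $q\Pr(\bar u\equiv x)g(x)$ on the integers, and $\epsilon^\circ$ the mass function $q\Pr(\bar\epsilon\equiv x)g(x)$. By \eqref{eq:poisson}, these are probability laws with mean zero, and their residues are distributed as $\bar u$ and $\bar\epsilon$. We regard $\sigma$ as a function of the residue of $u$. For $l\le k$ and integers $z_1,\dots,z_l$, \eqref{eq:poisson} also gives
\[
\Pr(\sigma=a,\ u+\epsilon_i^\circ=z_i\ \forall i)=q^l\Pr(\sigma=a,\ \bar u+\bar\epsilon_i\equiv z_i\ \forall i)\int g(v)\prod_{i\le l}g(z_i-v)\,dv .
\]
The right side does not depend on $a=\pm1$. So $\sigma$ is a fair sign independent of $(u+\epsilon_i^\circ)_{i\le l}$.

Let $\epsilon$ be $\epsilon^\circ$ plus an independent variable with a smooth density supported in $(-\frac12,\frac12)$. Take $\bbeta=0$ and, under $P_\pm$, put $\tau=\pm H\sigma-u$ for a constant $H>0$. Then $E\tau=0$, and Assumption 2 holds for some $M$.

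\emph{The risks.} Control outcomes do not involve the sign $\pm$, and treated outcomes equal $\pm H\sigma+\epsilon$. In an area with a treated respondent there are at most $k$ controls, and $\sigma$ is a fair sign independent of them. So the data have the same law under $P_+$ and $P_-$.

Choose between the two populations by a fair coin. Area 1 has no treated respondent, so $\pm H\sigma_1$ is symmetric and independent of $u_1$ and all the data jointly. Every predictor therefore has average MSE at least $H^2$.

Put $v_0=(Eu^2)^{1/2}$. Under $P_\pm$, consider the rule that reports $\pm H\sigma_1$ when the first $k+1$ labels are distinct, and $0$ otherwise. It can be computed from the rounded control outcomes, and its root MSE is at most $H\sqrt{\pi_0}+v_0$. The standard deviation of $\tau$ lies within $v_0$ of $H$. Choose $\mathbb{F}$ so that $\pi_0<\eta/2$, and then choose $H$ large. Dividing all variables by the standard deviation of $\tau$ gives (i)--(iii).
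\end{proof}

\end{document}
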